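# Tight Limits on Correcting Drift Through the Dual Weights in Federated Distributionally Robust Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Group Distributionally Robust Averaging (FGDRA), a worker takes $\tau$ stochastic gradient steps scaled by its dual weight, then uploads its final model and the loss at that model. We determine what an arbitrary server can achieve from these messages. The setting is a fixed number of workers, smooth nonconvex losses in unrestricted dimension, general unbiased gradient noise, weights within a constant factor of uniform, and a range of hyperparameters that includes FGDRA's schedule. Nearly frozen weights leave an error floor equal to the local drift. Moving weights let the server go below it, at a cost of order $\varepsilon^{-6}$ rather than $\varepsilon^{-4}$, down to a second floor proportional to $\tau^{3/4}$. A new server matches these lower bounds, up to constants and an additive logarithm, when the reported losses are exact. With FGDRA's learning rate, $T$ local iterations and $\tau\le\sqrt T/2$, no such server keeps the rate $T^{-1/2}$ once $\tau\gg T^{1/4}$.

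## I. Introduction

Ben Issaid, Samarakoon, Bennis and Poor [1] train one phase-configuration classifier for several heterogeneous reconfigurable intelligent surfaces. Each surface controller is a worker in a federated system [2], and the aim is to protect the worst worker. The earlier DRFA algorithm [3] spends separate rounds on the model and on the dual weights. FGDRA [1] merges these rounds. A worker multiplies its step size by its weight, trains locally, and evaluates its loss where training ends. The stated rate is $O(T^{-1/2})$ in squared gradient norm, with $\tau=T^{1/4}$ local steps and hence $T^{3/4}$ rounds.

The obstacle to a larger $\tau$ is the drift of the local models. Lower bounds that reflect drift are known for particular averaging rules [4]–[7], and the fixed points of local-update methods are studied in [8]. These results leave room for a better parameter server (PS). Indeed, Mangold et al. [9] cancel the leading bias of FedAvg by extrapolating between two step sizes, for strongly convex losses with bounded third derivatives. This is relevant to FGDRA because its PS controls the step sizes through the weights. Oracle lower bounds do not settle the matter either. The $\varepsilon^{-4}$ bound of [10], and the $\varepsilon^{-6}$ bound of [11] for zero-respecting methods on general nonconvex-concave problems, let the algorithm see every gradient and so do not measure drift.

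We give a **tight characterization of what any server can extract from FGDRA's workers**, under conditions (3) and (4) below. It covers both the average loss and the worst-worker loss, and it shows how the answer depends on how far the weights move. The lower bounds rest on two constructions. In the first, the useful gradient cancels along each local trajectory while the noise accumulates. In the second, unbiased noise steers the trajectory so that the cancellation is exact.

The first construction uses the chain technique of Carmon et al. [12] and the smooth progress indicator of [10]. Hiding one direction per block appears in [13]. Our server takes the idea of two step sizes from [9], and its outer loop is the classical trust-region method for minimax problems [14].

## II. System Model & Problem Formulation

### A. Communication Model

There are $N\ge2$ workers with losses $\ell_n:\mathbb R^d\to\mathbb R$. Fix a learning rate $\alpha$ and a number of local steps $\tau$, and let $h=\alpha/N$. In a *call*, the PS sends a start $\theta_0$ and a weight $\lambda_n\le1$ to worker $n$, which computes

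$$\theta_{j+1}=\theta_j-\alpha\lambda_n\big(\nabla\ell_n(\theta_j)+\xi_j\big),\qquad 0\le j<\tau, \tag{1}$$

and uploads $\theta_\tau$ and $\ell_n(\theta_\tau)$. The scalar uploaded in [1] encodes a mini-batch estimate of this loss. We let the PS have the exact value. A round consists of between one and $N$ calls.

A *server* is any adaptive randomized rule that selects workers, starts and weights for $K$ rounds and then outputs a point $\theta_{\rm out}$. Its only restriction is the window

$$|\log(N\lambda_n)|\le\rho,\qquad\text{where } 0\le\rho\le\log(2N). \tag{2}$$

The value $\rho=0$ freezes the weights, and $\rho=\log(2N)$ allows every weight that is at least $1/(2N)$. Suppose that FGDRA starts from uniform weights, has dual step $\gamma$, and uses loss reports that lie in, or are clipped to, $[0,\bar\ell]$. Then its weights satisfy $|\log(N\lambda_n)|\le\gamma K\bar\ell$.

### B. Robust Stationarity

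Let $U$ be a closed convex subset of the simplex that contains the uniform vector, and put

$$F(\lambda,\theta)=\sum_n\lambda_n\ell_n(\theta),\qquad \Phi(\theta)=\max_{\lambda\in U}F(\lambda,\theta).$$

The whole simplex gives the worst-worker loss, and the uniform vector alone gives the average loss. For $L$-smooth losses we use the Moreau measure of stationarity [15],

$$\mathcal G(\theta)=2L\|\theta-\hat\theta\|,\qquad \hat\theta=\arg\min_{\theta'}\big\{\Phi(\theta')+L\|\theta'-\theta\|^2\big\}.$$

For the average loss, $\mathcal G$ is within a factor of two of $\|\nabla\Phi\|$. All results hold for every $U$.

## III. Limits of Server-Side Drift Correction

**Assumption 1. (Smoothness and Gap)** Every $\ell_n$ is nonnegative and $L$-smooth, and $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 2. (Bounded Gradient)** $\|\nabla\ell_n\|\le\sigma$ everywhere.

**Assumption 3. (Bounded Variance)** Given the past, $\xi_j$ has mean zero and second moment at most $\nu^2$.

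The noise is *memoryless* if it depends only on the worker, the current point and a fresh sample. As in the bounded-variance model of [10], a stochastic gradient need not be the gradient of a smooth sample loss.

The positive constants $c$, $C$ and $\tau_0$ depend only on $N$. We work in the range

$$\tau\ge\tau_0,\qquad \tau\alpha L\le\tfrac12,\qquad \sigma/\sqrt\tau\le\nu\le\sigma,\qquad L\Delta\le\sigma^2. \tag{3}$$

The drifts caused by the gradient and by the noise are measured by

$$\delta=\tau hL\sigma,\qquad \delta_\nu=\sqrt\tau\,hL\nu .$$

The lower bounds also require

$$\tau hL\le\bar\rho:=\max\{\rho,\ \delta_\nu/\delta\}. \tag{4}$$

This is automatic when $\rho\ge1/4$. It holds for every $\rho$ when $\tau^{3/2}hL\le\nu/\sigma$, which includes the schedule of [1] for large $T$.

Define the floor

$$\varepsilon_0=\max\Big\{\sqrt{\delta\delta_\nu},\ \delta_\nu/\bar\rho\Big\}$$

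and the cost

$$W(\varepsilon)=\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\nu^2}{\tau\varepsilon^2\kappa(\varepsilon)^2}\Big),\qquad 
\kappa(\varepsilon)=\begin{cases}1,&\varepsilon\ge\delta,\\ \min\{\rho,\ \varepsilon/\delta\},&\varepsilon<\delta.\end{cases}$$

From (3) and these definitions,

$$\max\{\delta_\nu,\ \delta/\sqrt\tau\}\le\varepsilon_0\le\delta,\qquad\text{and}\qquad \bar\rho=\rho\ \text{ if }\ \varepsilon_0<\delta. \tag{5}$$

**Theorem 1.** *Suppose that (3) and (4) hold and $\varepsilon_0\le\varepsilon\le\sqrt{L\Delta}$. For every server with $K\le cW(\varepsilon)$, there is an instance satisfying Assumptions 1–3, with memoryless noise, on which $\mathbb E\,\mathcal G(\theta_{\rm out})\ge c\varepsilon$.*

**Theorem 2.** *Suppose that (3) and (4) hold and $\varepsilon_0\le\sqrt{L\Delta}$. For every $K$ and every server, there is an instance satisfying Assumptions 1–3 on which $\mathbb E\,\mathcal G(\theta_{\rm out})\ge c\varepsilon_0$. If the server takes its weights from a finite set, of any size, the noise can be made memoryless.*

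In both theorems, the dimension of the instance grows with $K$.

The matching server uses two observations. First, a slightly larger weight prolongs the local trajectory, so the difference of two uploads estimates the gradient at the *end* of the trajectory. Second, the PS can shift a worker's start until that end lies near the global model. The reported loss is then evaluated at the right place as well.

Below, to *aim* worker $n$ means to call it from a stored start $x_n$ with weight $1/N$, receive a model $X$, and replace $x_n$ by $x_n+\theta-X$.

---

**Algorithm 1: Server with aimed starts**

Set $\theta=0$, all $x_n=0$, $\kappa=\kappa(\varepsilon)$ and $Q=\lceil\nu^2/(\tau\varepsilon^2\kappa^2)\rceil$. If $\varepsilon<\delta$, aim each worker $\lceil\log\tau\rceil$ times. Then repeat the following $\lceil L\Delta/\varepsilon^2\rceil$ times.

1. For each worker $n$:
   - If $\varepsilon\ge\delta$, let $\bar X$ be the mean of $Q$ uploads from $\theta$ with weight $1/N$. Set $\hat g_n=(\theta-\bar X)/(\tau h)$.
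   - If $\varepsilon<\delta$, aim once. Let $\bar X$ and $\bar X'$ be means of $Q$ uploads from $x_n$, with weights $1/N$ and $(1+\kappa/2)/N$ respectively. Set $\hat g_n=2(\bar X-\bar X')/(\kappa\tau h)$.
   - Let $X_n$ be the first upload used in $\bar X$.
2. Replace $\theta$ by a minimizer, over $\|\theta'-\theta\|\le\varepsilon/L$, of
$$\hat\Phi(\theta')=\max_{\lambda\in U}\sum_n\lambda_n\big[\ell_n(X_n)+\langle\hat g_n,\theta'-X_n\rangle\big].$$

Output the value of $\theta$ at the beginning of a uniformly random iteration.

---

Each round makes one call. When the called worker has weight $(1+\kappa/2)/N$, giving an idle worker $(1-\kappa/2)/N$ keeps the weight vector in the simplex and in the window (2).

**Theorem 3.** *Suppose that Assumptions 1–3 and (3) hold and $\varepsilon_0\le\varepsilon\le\sqrt{L\Delta}$. Algorithm 1 uses at most $C(W(\varepsilon)+\log\tau)$ rounds and achieves $\mathbb E\,\mathcal G(\theta_{\rm out})\le C\varepsilon$. For the average loss, it does not need the loss reports.*

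Appendix A contains the tools common to the lower bounds. The three theorems are proved in Appendices B–D.

## IV. Consequences for FGDRA

### A. Communication Efficiency

**Corollary 1.** *Fix $N,L,\Delta,\sigma,\nu$. Let $\alpha=1/(L\sqrt T)$ and $K=\lfloor T/\tau\rfloor$, with $T$ large, and suppose that (3) and (4) hold. The best worst-case value of $(\mathbb E\,\mathcal G(\theta_{\rm out}))^2$ over all servers is of order*

$$\frac1{\sqrt T}+\min\Big\{\frac{\tau^2}{T},\ \ \frac1{\rho\sqrt T}+\frac{\tau}{\rho^2T}+\Big(\frac\tau T\Big)^{2/3}+\frac{\tau^{3/2}}T\Big\}. \tag{6}$$

*Proof.* We have $W(t\varepsilon)\le W(\varepsilon)/t^2$ for $t\ge1$, and $\log\tau=o(K)$. By Theorems 1–3, the optimal error therefore has the order of the least $\varepsilon\ge\varepsilon_0$ with $W(\varepsilon)\le K$. Here $\delta^2\asymp\tau^2/T$, $\delta_\nu^2\asymp\tau/T$ and $1/K\le T^{-1/2}$. For $\varepsilon\ge\delta$, the requirement is $\varepsilon^4\gtrsim1/T$. For $\varepsilon<\delta$, the requirements are $\rho^2\varepsilon^4\gtrsim1/T$, $\varepsilon^6\gtrsim\delta^2/T$ and $\varepsilon\ge\varepsilon_0$. Together these give (6). ∎

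**Table I. Optimal squared error for $\alpha=1/(L\sqrt T)$.**

| Weights | Local steps | Optimal rate |
|---|---|---|
| any window (2) | $\tau\le T^{1/4}$ | $T^{-1/2}$ |
| $\rho=O(\tau^{-1/2})$ | $T^{1/4}\le\tau\le(\nu/\sigma)^{2/3}T^{1/3}$ | $\tau^2/T$ |
| all $\lambda_n\ge1/(2N)$ | $T^{1/4}\le\tau\le T^{2/5}$ | $(\tau/T)^{2/3}$ |
| all $\lambda_n\ge1/(2N)$ | $T^{2/5}\le\tau\le\sqrt T/2$ | $\tau^{3/2}/T$ |

In this range, the rate $T^{-1/2}$ forces $\tau=O(T^{1/4})$, and hence $\Omega(T^{3/4})$ rounds. Server momentum, extrapolation, worker selection and new dual rules within (2) cannot reduce the order of the round count of [1]. The statement concerns the learning rate of [1], since a smaller $\alpha$ lowers $\delta$.

The conclusion also holds for the measure $\|\nabla_\theta F(\lambda,\theta_{\rm out})\|^2$ of [1], under its dual step $\gamma=1/(\sqrt N\,T)$ and with bounded reports. In that case $\rho=O(1/\tau)$, so for $\tau\ge T^{1/4}$ this gradient is within $O(T^{-1/4})$ of the gradient of the average loss.

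### B. Sensitivity to the Dual Step

For general $\tau$, the appendix of [1] arrives at a bound of order $T^{-1/2}+\tau^2/T$. The first two rows of Table I show that no server does better in their range when $\rho=O(1/\tau)$.

The floor stays at $\delta$ until $\rho$ exceeds $\nu/(\sigma\sqrt\tau)$. It then falls like $1/\rho$ until it reaches

$$\sqrt{\delta\delta_\nu}=\tau^{3/4}hL\sqrt{\sigma\nu},$$

the geometric mean of the two drifts. Widening the window further does not lower it. The gain can be large. At $\tau=\sqrt T/2$, the bound $\tau^2/T$ is a constant, while Algorithm 1 reaches squared error $O(T^{-1/4})$.

## V. Conclusions and Future Work

Because FGDRA's weights scale the local steps, a server can use them to measure gradients. We have determined how much drift this removes and how many rounds it costs. Open questions include narrow windows that violate (4), the dependence on $N$ and on the dimension, noisy loss reports, and noise that comes from smooth sample losses.

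## Appendix A. Tools for the Lower Bounds

### 1) Scaling

We choose constants in this order: $\omega_0$ small, $A$ large, $C_1$ large, $c_1$ small, and $\tau_0$ large. The notation $O(\cdot)$ hides absolute constants that depend on none of these. In Appendices A and C, the constants $c$ and $C$ do not depend on $C_1$ or $c_1$.

Put $\eta=c_1\varepsilon$, with $\varepsilon=\varepsilon_0$ for Theorem 2. Given functions $f_n$ that are bounded below, let

$$\ell_n(\theta)=\frac{A\eta^2}{L}\,f_n\Big(\frac{L\theta}{A\eta}\Big)+\text{const},$$

where one common constant makes all losses nonnegative. In the scaled variable, a call has step $s=\alpha\lambda_nL/A$. Hence $\tau s\le1/(2A)$, and any quantity $O(\tau s)$ can be made as small as needed. Let $s_0=hL/A$ and $V=\sigma/(4\eta)$. Then $V\ge1/(4c_1)$ is large.

Assumptions 1–3 hold if, in scaled units,

- the Hessians are $O(1)$;
- the gradients have norm at most $4V$;
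- the gap is at most $L\Delta/(A\eta^2)$;
- the noise is centered and has norm at most $\nu/\eta$.

### 2) The common form of the losses

Choose $b_n\in\{-1,1,2\}$ with $\sum_nb_n=0$. Fix a smooth bounded odd function $\psi$ with $0\le\psi'\le1$, bounded $\psi''$, and $\psi(t)=t$ on $[-3,3]$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

Write the scaled variable as $(t,z)$ with $t\in\mathbb R$, and set

$$f_n(t,z)=b_nV^2\psi(t/V)+5\sqrt{1+t^2}+H(t,z). \tag{7}$$

The coordinate $t$ receives no noise. The function $H$ will satisfy $|\partial_tH|\le2$, and it depends on $t$ only through

$$a(t)=\cos(\omega t)\,\chi_0(t/V).$$

Let $P=\tau s_0V=\delta/(4A\eta)$. If $\varepsilon\le\delta$, then $P\ge2\pi/\omega_0$, and we pick $\omega\in[\omega_0,2\omega_0]$ with $\omega P\in2\pi\mathbb Z$. Otherwise we take $\omega=\omega_0$. In both cases $|a'|\le1$ and $a''=O(1)$.

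The first term of (7) contributes a nonnegative amount to $\Phi$, because $U$ contains the uniform vector. It vanishes at $t=0$. So the scaled gap is at most $H(0,0)-\inf H$.

**Lemma 1.** *Let $y(z)$ be 1-Lipschitz. Suppose that $\|\nabla_zH\|\ge1/64$ whenever $|t|\le1$ and $y<1/2$. Then $\mathcal G\ge\eta/64$ at every point with $y\le1/16$.*

*Proof.* A scaled subgradient of $\Phi$ has the form $\sum_n\lambda_n\nabla f_n$, where $\lambda$ maximizes $\langle b,\lambda\rangle\psi(t/V)$ over $U$. Thus $\langle b,\lambda\rangle t\ge0$. For $|t|\ge1$, its $t$-component has magnitude at least $5/\sqrt2-2>1$. Its $z$-component is always $\nabla_zH$. Hence every subgradient has norm at least $1/64$ where $y<1/2$.

If $\mathcal G<\eta/64$, the proximal point lies within scaled distance $1/128$ and has a scaled subgradient of norm less than $1/64$. This is impossible when $y\le1/16$. ∎

### 3) Blocks

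For $x\in\mathbb R^D$ and a unit vector $u$, write

$$r=\sqrt{1+\|x\|^2},\qquad v=x/r=\nabla r,\qquad y=\langle u,v\rangle.$$

Then $\nabla y=(I-vv^\top)u/r=(u-yv)/r$ has norm at most one. The Hessians of $r$ and $y$ are $O(1)$. If the gradient in this block is $v/4-\mu\nabla y$ with $|\mu|\le3$, a noiseless step has the form

$$x\mapsto(1-e)x+\frac{s\mu}{r}\,u,\qquad |e|\le4s. \tag{8}$$

**Lemma 2.** *If $\mu\ge1$ and $y<1/2$, then $\|v/4-\mu\nabla y\|\ge1/32$.*

*Proof.* The inner product of $\mu\nabla y-v/4$ with $u-v$ equals

$$\frac\mu r\Big(1-y^2-\frac y{r^2}\Big)+\frac{\|v\|^2-y}4 .$$

The bracket is at least $1/4$ if $0\le y<1/2$, and at least $1/r^2$ if $y<0$. If $r\le2$, the two terms are at least $1/8$ and $-1/16$. If $r>2$, then $\|v\|^2>3/4$, and they are at least $0$ and $1/16$. Finally, $\|u-v\|\le2$. ∎

### 4) Cancellation along a call

**Lemma 3.** *Let $\varepsilon_0\le\varepsilon\le\delta$ and $\kappa_0=\min\{\bar\rho,\eta/\delta\}$. Let $t_j$ be the $t$-coordinates of a call. Suppose that $k\le\tau$ and that $g_0,\dots,g_{k-1}\in[-2,2]$ have total variation at most $O(\tau s)+\Gamma$, where $\Gamma\ge0$. Put $\Sigma=\sum_{j<k}g_ja(t_j)$.*

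*(i) If $k=\tau$, then $|\Sigma|\le C\tau(\kappa_0+\Gamma\eta/\delta)$.*

*(ii) If $\Gamma=0$, then $s|\Sigma|\le C\kappa_0$.*

*Proof.* A call moves $t$ by at most $\tau s(2V+7)\le V$. So either every $a(t_j)$ vanishes, or the call stays where $\psi'=1$. In the second case, $|t_{j+1}-t_j+sb_nV|\le7s$. Define

$$\zeta=e^{-\mathrm i\omega sb_nV},\qquad \tilde g_j=g_j\,\chi_0(t_j/V)\,e^{\mathrm i\omega(t_j+jsb_nV)}.$$

Then $\Sigma=\operatorname{Re}\sum_j\zeta^j\tilde g_j$, and $(\tilde g_j)$ has total variation at most $O(\tau s)+\Gamma$. Summation by parts gives

$$|\Sigma|\le\frac{2|\zeta^k-1|+O(\tau s)+2\Gamma}{|\zeta-1|}.$$

By (5), $s_0V=P/\tau\le1/(4Ac_1\sqrt\tau)$, which is small for $\tau\ge\tau_0$. With (2), this yields $|\zeta-1|\ge cP/\tau$. Since $\omega b_nP\in2\pi\mathbb Z$ and $|s/s_0-1|\le C\rho$, we also have $|\zeta^\tau-1|\le C\min\{1,\rho P\}$.

Finally, $\min\{1/P,\rho\}\le C\kappa_0$, and (4) gives $\tau s/P\le C\tau hL\,\eta/\delta\le C\kappa_0$. Substituting proves (i). Using $|\zeta^k-1|\le2$ instead proves (ii). ∎

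### 5) What the server knows

Our instances contain blocks $x_i\in\mathbb R^D$ with independent uniformly random unit vectors $u_i$. They are *equivariant*: applying one orthogonal map to $x_i$ and $u_i$ preserves the losses and applies the same map to the noise in that block.

We may let the server make its at most $NK$ calls one at a time. We regard its output as the start of one further call. Let $E_i$ be the span of the $i$th blocks of all starts and uploads so far, and let $\pi_i$ be the squared norm of the projection of $u_i$ onto $E_i$. Once a start has been included in $E_i$, it satisfies $|y_i|\le\sqrt{\pi_i}$.

**Lemma 4.** *Fix $\iota>0$. For $D$ large enough, with probability at least $3/4$, no start increases any $\pi_i$ by more than $\iota$.*

*Proof.* Fix the server's random seed. We claim that, given the transcript, the law of $u=(u_i)$ is invariant under the group of blockwise orthogonal maps that fix each $E_i$ pointwise.

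This holds initially. A new start is a function of the transcript, so it only shrinks the group. Now let $Y$ be the reply. By equivariance, $(u,Y)$ has the same conditional law as $(Gu,GY)$, where $G$ is an independent Haar element of the current group. Given $u$, $Y$ and $GY$, the element $G$ is uniform on a coset $\operatorname{Stab}(GY)\,G_0$. Hence the law of $Gu$ given $GY$ is invariant under $\operatorname{Stab}(GY)$, which is the new group. This proves the claim.

It follows that a start increases $\pi_i$ by at most $1/(D-2NK)$ in expectation. Markov's inequality and a union bound finish the proof. ∎

Below, $o(1)$ denotes a quantity that tends to zero with $\iota$, uniformly in $D$ and in the server's choices, with all other parameters fixed. A lower bound averaged over random instances implies the same bound for one instance.

## Appendix B. Proof of Theorem 1

**The instance.** Take $J=\lfloor c_2L\Delta/\eta^2\rfloor$ blocks, where $c_2$ is small and depends only on $A$. For small $c_1$ we have $J\ge2$. Put $y_0=1$. Fix a smooth nondecreasing $\chi$ that equals zero on $(-\infty,\frac38]$ and one on $[\frac12,\infty)$. Define

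$$H=\frac14\sum_{i=1}^Jr_i-\sum_{i=1}^J\chi(y_{i-1})(1+y_i)+(1-a(t))\,\Psi,$$

$$\Psi=\sum_{i=1}^J\chi(y_{i-1})\,y_i\,\chi_0(S_i),\qquad S_i=\sum_{k\ge i}\chi(y_k+\tfrac14).$$

The noise is $\nu/\eta$ times a fresh uniform unit vector in the block with index $\max\{i\le J:y_{i-1}>1/8\}$. It is memoryless, and the instance is equivariant.

**The assumptions.** The $i$th term of $\Psi$ is supported where $y_{i-1}\ge3/8$ and $y_k\le1/4$ for all $k\ge i$. These closed sets are disjoint, so $|\Psi|\le1$.

Since $\chi\ge0$, we have $\chi'^2\le2\|\chi''\|_\infty\chi$. Hence $\|\nabla_yS_i\|=O(1)$ where $S_i\le1$, and the gradient and Hessian of $\Psi$ in $y$ are $O(1)$. The second sum in $H$ has bounded partial derivatives in $y$ and a tridiagonal Hessian with bounded entries. Each $y_i$ depends on its own block only. Therefore $H$ has Hessian $O(1)$, and its gradient in each block is $O(1)$.

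It follows that $\|\nabla f_n\|\le2V+7+O(\sqrt J)\le4V$, because $J\le16c_2V^2$. The gap is at most $3J\le L\Delta/(A\eta^2)$.

**No early stationary point.** Suppose that $|t|\le1$ and $y_J<1/2$. Let $i$ be the first index with $y_i<1/2$. Without the term containing $\Psi$, the gradient in block $i$ is $v_i/4-\mu\nabla y_i$ with $\mu\ge\chi(y_{i-1})=1$. By Lemma 2, its norm is at least $1/32$. The term containing $\Psi$ changes it by $O(\omega_0^2)\le1/64$. Thus Lemma 1 applies with $y=y_J$.

**A good event.** For large $D$, the following holds with probability at least $1/2$. The conclusion of Lemma 4 is true. Moreover, every unit noise vector drawn in a block $i$ has projection of norm at most $\iota$ onto the span of $u_i$, $E_i$ and that block's earlier noise vectors in the same call. The rest of the proof is deterministic on this event.

A noise step changes $\langle u_i,x_i\rangle$ by $o(1)$. It multiplies $r_i^2$ by at least $1-\iota^2$, because $x_i$ lies in the span just described. A gradient step changes $y_i$ by $O(s)$. Therefore

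$$\max\{y_i,0\}\ \text{ rises by at most }1/16\text{ between any two times of a call.} \tag{9}$$

**One call.** After including the start, let $I$ be the least index such that $\pi_k\le1/256$ for all $k\ge I$. Suppose that $I\le J$. By (9), $y_k\le1/8$ throughout the call for all $k\ge I$. At such points,

$$\partial H/\partial y_k=-a(t)\chi(y_{k-1})\qquad(k\ge I).$$

For $k>I$ this derivative is zero, and block $k$ receives no noise. By (8), its upload is a multiple of its start, so the upload leaves $\pi_k$ unchanged.

In block $I$, equation (8) shows that the upload is a multiple of the start plus $Bu_I+Z$. Here $Z$ is a combination of the noise steps with coefficients in $[\frac12,2]$, and

$$B=s\sum_{j<\tau}g_ja(t_j),\qquad g_j=\frac{\chi(y_{I-1,j})}{r_{I,j}}\prod_{j<l<\tau}(1-e_l).$$

The second subscript denotes the step. On the good event, the projection of $Z$ onto $E_I+\mathbb Ru_I$ has norm $o(1)\|Z\|$. So the component of the upload orthogonal to $E_I$ has norm at least $(1-o(1))\|Z\|$. Its inner product with $u_I$ has magnitude at most $|B|+o(1)\|Z\|$. Consequently the upload increases $\pi_I$ by $o(1)$ if $B=0$, and otherwise by at most

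$$(1+o(1))\big(|B|/\|Z\|+o(1)\big)^2. \tag{10}$$

Suppose that $B\ne0$. Then $y_{I-1}>3/8$ at some step. By (9), it exceeds $5/16$ at all earlier steps. Block $I-1$ receives no noise while $y_{I-1}>1/8$, so $y_{I-1}$ changes by $O(s)$ per step and exceeds $1/8$ throughout. For $I=1$ these statements are trivial. Hence block $I$ receives noise at all $\tau$ steps, and

$$\|Z\|\ge s\nu\sqrt\tau/(3\eta).$$

We next show that $|B|\le Cs\tau\kappa(\varepsilon)$. This is immediate if $\varepsilon\ge\delta$, so let $\varepsilon<\delta$. A noise step changes $1/r_I$ by at most $(s\nu/\eta)^2+o(1)$. Gradient steps, and the other factors of $g_j$, contribute changes of $O(s)$ per step. Thus Lemma 3(i) applies with $\Gamma=C(\delta_\nu/\eta)^2$. By (5),

$$\kappa_0\le\kappa(\varepsilon),\qquad \Gamma\eta/\delta\le C\delta_\nu/\delta\le C\kappa(\varepsilon),$$

which proves the bound on $B$. By (10), every upload increases $\pi_I$ by at most $q+o(1)$, where

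$$q=C\tau\varepsilon^2\kappa(\varepsilon)^2/\nu^2 .$$

**Counting calls.** The index $I$ begins at one and never decreases. Blocks beyond $I$ have gained only from starts, so they have $\pi_k=o(1)$. Hence $I$ rises by at most one per call, and it keeps each value for at least $\max\{1,1/(512q)\}$ calls.

If $K\le cW(\varepsilon)$, then $NK+1\le J\max\{1,1/(512q)\}$. The output therefore has $I\le J$, and so $y_J\le1/16$. Lemma 1 gives $\mathbb E\,\mathcal G(\theta_{\rm out})\ge\eta/128$. ∎

## Appendix C. Proof of Theorem 2

**The instance.** Let $R=C_1\kappa_0$, $M=\lfloor\tau/40\rfloor$ and $\beta=R/\sqrt M$. The definitions of $\kappa_0$ and $\varepsilon_0$ give

$$R\le C_1c_1\le\tfrac12,\qquad R\eta\le C_1c_1\min\{\bar\rho\varepsilon_0,\ \varepsilon_0^2/\delta\}\le C_1c_1\delta_\nu. \tag{11}$$

Take $z=(x,p)$, with one block $x\in\mathbb R^D$ and $p\in\mathbb R^M$. Define

$$H=\frac r4-2a(t)y+R\sin(y/R)\,w(p),\qquad w(p)=\frac RM\sum_{k=1}^M\sin(p_k/\beta).$$

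We have $|w|\le R$, $\|\nabla w\|\le1$ and $\|\nabla^2w\|\le1/R$. So the gradient and Hessian of $H$ are $O(1)$, and the gap is at most $3$. The gradient in $x$ is $v/4-\mu\nabla y$, where

$$\mu=2a(t)-\cos(y/R)\,w(p).$$

Since $\mu\ge1$ for $|t|\le1$, Lemmas 2 and 1 apply.

**The noise.** Each call uses a phase $\varphi\in[-\pi/2,\pi/2]$, chosen below. At step $j\in\{1,\dots,M\}$, the noise acts only on coordinate $j$ of $p$. It moves the result of the gradient step to one of the two neighboring points of $\beta\varphi+2\pi\beta\mathbb Z$, with the probabilities that make its mean zero. All other steps are noiseless. By (11), the noise has magnitude at most

$$2\pi\beta/s\le CR\nu/\delta_\nu\le\nu/(2\eta).$$

The trajectory of $(t,\,x,\,p\bmod2\pi\beta)$ is deterministic and depends continuously on $\varphi$.

**Choosing the phase.** In this paragraph, subscripts denote steps. By (8), $x_k$ equals $B_ku$ plus $x_0$ times a number in $[\frac12,2]$, where

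$$B_k=\frac s{r_0}\sum_{j<k}g_j\mu_j,\qquad g_j=\frac{r_0}{r_j}\prod_{j<l<k}(1-e_l).$$

Each step moves $x$ by $O(s)$. Hence $g_j\in[\frac12,2]$, and $(g_j)$ has total variation $O(\tau s)$. Lemma 3(ii) gives

$$|B_k|\le C\kappa_0+2\tau sR\le R/2 .$$

Suppose that the start has $|y_0|\le R/8$. Then $|y_k|\le4|y_0|+|B_k|\le R$, so $\cos(y_k/R)\ge1/2$ throughout the call.

Take $\varphi=\pi/2$. Once a coordinate of $p$ has been set, the partial derivative of $H$ in that coordinate vanishes, so it stays in place. Thus $w_j=R$ for $j>M$. Since $M+1\le\tau/20$, for $k=\tau$ we get

$$\sum_{j<\tau}g_j\cos(y_j/R)\,w_j\ \ge\ \frac R4(\tau-M-1)-2R(M+1)\ \ge\ \frac{\tau R}8 .$$

By Lemma 3(i), $|\sum_j2g_ja(t_j)|\le C\tau\kappa_0$, which is less than $\tau R/8$ for large $C_1$. Therefore $B_\tau<0$. The same argument gives $B_\tau>0$ for $\varphi=-\pi/2$. By continuity, some phase gives $B_\tau=0$.

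For every call, use the smallest phase with $B_\tau=0$, or $\varphi=0$ if there is none. This choice depends on $x_0$ and $u$ only through $\|x_0\|$ and $\langle u,x_0\rangle$, so the instance is equivariant. The phase is determined when the call begins, so Assumption 3 holds.

**Conclusion.** Apply Lemma 4 with $(NK+1)\iota\le(R/8)^2$. On its event, induction shows that every start has $|y|\le R/8$, and that the $x$-block of every upload is a multiple of the $x$-block of its start. Uploads therefore never enlarge $E_1$. The output has $y\le R/8\le1/16$, and Lemma 1 gives $\mathbb E\,\mathcal G(\theta_{\rm out})\ge\eta/128$.

**Removing the memory.** Suppose that the scaled steps lie in a finite set $\mathcal S$. We store the step size, the step index and the phase in the iterate itself.

Add a register coordinate, and one coordinate $d_s$ for each $s\in\mathcal S$. The losses do not depend on them. To *write $o$ assuming step $s$* in a coordinate means to apply the centered two-point noise that would move it into $o+\varpi\mathbb Z$ if the step were $s$. Choose $\varpi>0$ so small that simultaneous writes have total norm at most $\nu/(2\eta)$.

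As part of the instance, draw independent uniform offsets $o_{s,j}\in[0,\varpi)$ for $s\in\mathcal S$ and $1\le j<\tau$. A point has *tag* $(s,j)$ if $d_s\equiv o_{s,j}\pmod\varpi$. The noise is now defined from the current point alone.

- At a point with no tag or with several tags, write $o_{s,1}$ in each $d_s$, assuming step $s$ for that coordinate.
- At a point with the single tag $(s,j)$, assume step $s$ and do three things.
  1. If $j=1$, recover the start's $(t,x,p)$ by inverting $\mathrm{id}-s\nabla f_n$, compute $\varphi$, and write $\varpi(\varphi+\pi)/(2\pi)$ in the register. The inverse exists because $s\nabla f_n$ is a contraction. If $j>1$, read $\varphi$ from the register.
  2. Apply the noise prescribed above for step $j$.
  3. Write $0$ in every $d_{s'}$ with $s'\ne s$. In $d_s$, write $o_{s,j+1}$, or $0$ if $j=\tau-1$.

Say that a call with step $s$ is *proper* if its start has no tag and, for $1\le j<\tau$, its $j$th iterate has exactly the tag $(s,j)$. A proper call behaves in $(t,x,p)$ as before.

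For a fixed start, a call can be improper only if the offsets satisfy one of countably many nontrivial affine equations. In particular, after the first step the coefficient of $o_{s',1}$ in $d_{s'}$ is $s/s'$, which differs from one when $s'\ne s$. Moreover, the reply to a proper call lies in a countable set that does not depend on the offsets. So, for fixed $u$ and a fixed server seed, all starts reachable through proper calls lie in a countable set independent of the offsets. Almost surely, every call is therefore proper.

Equivariance holds for each value of the offsets, so the conclusion above is unchanged. ∎

## Appendix D. Proof of Theorem 3

Write $\|\cdot\|_2$ for the root mean square norm. Fix a worker, and let $S_t$ be the gradient flow of its loss.

**One call.** Consider a call from $x$ with step $h'\in[h,3h/2]$, so that $\tau h'L\le1/2$. One noiseless step differs from the flow by at most $L\sigma h'^2/2$. Hence $e=\max_j\|\theta_j-S_{jh'}x\|_2$ satisfies

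$$e\le h'\nu\sqrt\tau+\tau h'Le+\tau L\sigma h'^2/2 .$$

Since $\sigma\le\nu\sqrt\tau$, this gives $e\le C\delta_\nu/L$. The same decomposition shows that the upload is

$$X=S_{\tau h'}x-h'\sum_j\xi_j+Y,\qquad \|Y\|_2\le\tau h'Le+\tau L\sigma h'^2/2\le C\tau h\delta_\nu. \tag{12}$$

**The estimates.** We claim that in every iteration

$$\|\hat g_n-\nabla\ell_n(\theta)\|_2\le C\varepsilon,\qquad \|X_n-\theta\|_2\le C\varepsilon/L. \tag{13}$$

First let $\varepsilon\ge\delta$. The flow from $\theta$ stays within $\delta/L$ of $\theta$ up to time $\tau h$. By (12) and the orthogonality of martingale differences, the gradient error is at most $\delta+C\delta_\nu+\nu/\sqrt{\tau Q}$. Also $\|X_n-\theta\|_2\le(\delta+C\delta_\nu)/L$. This proves (13).

Now let $\varepsilon<\delta$. The map $x\mapsto S_{\tau h}x-x$ has Lipschitz constant at most $\exp(\tau hL)-1<1/3$. Therefore aiming changes the residual $d=S_{\tau h}x_n-\theta$ into a residual $d^+$ with

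$$\|d^+\|_2\le\tfrac13\|d\|_2+C\delta_\nu/L .$$

Initially $\|d\|\le\delta/L\le\sqrt\tau\,\varepsilon/L$, and each iteration moves $\theta$ by at most $\varepsilon/L$. Hence $\|d\|_2\le C\varepsilon/L$ whenever the batches are drawn. This gives the second bound in (13).

The flow part of $\hat g_n$ is the average of $\nabla\ell_n(S_tx_n)$ over $\tau h\le t\le(1+\kappa/2)\tau h$. By (12),

$$\|\hat g_n-\nabla\ell_n(\theta)\|_2\le L\|d\|_2+\kappa\delta+\frac{C\delta_\nu}\kappa+\frac{C\nu}{\kappa\sqrt{\tau Q}} .$$

Here $\kappa\delta\le\varepsilon$. By (5) and $\varepsilon\ge\varepsilon_0$, we have $\delta_\nu/\kappa=\max\{\delta_\nu/\rho,\ \delta\delta_\nu/\varepsilon\}\le\varepsilon$. The last term is at most $C\varepsilon$ by the choice of $Q$. This completes the proof of (13).

**Descent.** Let $\mathcal B$ be the ball of radius $\varepsilon/L$ about $\theta$. At $\theta'\in\mathcal B$, the affine model of $\ell_n$ has error at most

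$$\|\hat g_n-\nabla\ell_n(\theta)\|\,\|\theta'-X_n\|+\tfrac L2\big(\|\theta'-\theta\|^2+\|X_n-\theta\|^2\big).$$

By (13) and Cauchy–Schwarz, $\mathbb E\sup_{\mathcal B}|\hat\Phi-\Phi|\le C\varepsilon^2/L$.

Put $\mathcal D(\theta)=\Phi(\theta)-\min_{\mathcal B}\Phi$. An iteration lowers $\Phi$ by at least $\mathcal D(\theta)-2\sup_{\mathcal B}|\hat\Phi-\Phi|$. Summing over the $\lceil L\Delta/\varepsilon^2\rceil$ iterations gives

$$\mathbb E\,\mathcal D(\theta_{\rm out})\le C\varepsilon^2/L .$$

The function $\Phi+L\|\cdot-\theta\|^2$ is $L$-strongly convex, so it falls by at least $L\|\theta-\hat\theta\|^2/2$ from $\theta$ to $\hat\theta$. If $\|\theta-\hat\theta\|\ge\varepsilon/L$, convexity along this segment gives $\mathcal D(\theta)\ge\varepsilon\,\mathcal G(\theta)/(4L)$. Otherwise $\mathcal G(\theta)\le2\varepsilon$. In both cases $\mathcal G\le2\varepsilon+4L\mathcal D/\varepsilon$, and so $\mathbb E\,\mathcal G(\theta_{\rm out})\le C\varepsilon$.

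The number of calls is at most

$$N\big(\lceil\log\tau\rceil+(2Q+1)\lceil L\Delta/\varepsilon^2\rceil\big)\le C\big(W(\varepsilon)+\log\tau\big).$$

For the average loss, the reports only add a constant to $\hat\Phi$ and can be omitted. ∎
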